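# Sparse Twins of Eisenberg–Noe Networks: How Much Network Information Does Risk Quantification Need?

Claude

*Autonomous unpublished manuscript*

A system of $n$ banks has up to $n(n-1)$ bilateral exposures. We determine how many of them matter in the Eisenberg–Noe model with proportional bankruptcy costs, under the usual contraction condition. Fix a ceiling on shocks that is no smaller than the banks' net worths. We prove that every network has a *twin* with the same balance sheets, no new links, and only $O(n/\epsilon^2)$ links. For all shocks below the ceiling at once, its clearing payments differ from the true ones, in $\ell_1$, by at most $\epsilon$ times the total uncapped shortfall at the ceiling. The implied constant is absolute. With $O(kn/\epsilon^2)$ links, a twin likewise approximates the losses and the risk capital of $k$ given banks. If no bank's interbank assets, scaled up by bankruptcy costs, exceed its liabilities, then one bank's loss function can be learned up to a natural ceiling, to within $\epsilon$ times its interbank assets, by tracing $O(n/\epsilon^2)$ random chains of debts. The order $n/\epsilon^2$ is optimal in both results until it reaches $n^2$. In contrast, accurate worst-case bounds can require the disclosure of $\Omega(n^2)$ exposures.

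*Key words*: Financial network; Risk quantification; Information collection; Graph sparsification

## 1. Introduction

The solvency of a bank depends on its debtors, on their debtors, and so on. The crisis of 2008 showed how little supervisors knew about these chains. The model of Eisenberg and Noe (2001) has since become the standard way of following losses along them. Its input, however, is the full matrix of bilateral exposures, which is seldom available.

One response is to reconstruct the matrix from balance sheets, by maximum entropy (Upper and Worms 2004), minimum density (Anand et al. 2015), or Bayesian sampling (Gandy and Veraart 2017). A recent preprint (arXiv:2612.31597) studies which banks should report in order to make a reconstruction accurate. Another response is to derive bounds that hold for every network, as in Glasserman and Young (2015).

Ahn, Chen and Kim (2024) develop the second approach for general partial information. They compute worst-case default probabilities and risk capital for a set of target banks, compare reporting regimes numerically, and leave open the analysis of the gap between the worst case and the truth. Behind their comparison lies a basic question. How much network information is needed to reproduce the true losses, whatever the shock turns out to be?

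To our knowledge, the existing theory does not answer it. Sensitivity analysis (Feinstein et al. 2018) perturbs a known network at given cash flows. Network compression (Amini and Feinstein 2023) seeks to lower risk rather than to reproduce it. The local approximations of Amini and Wu (2026) concern networks that are already sparse. In graph theory, Benczúr and Karger (1996) and Batson et al. (2012) show that few edges preserve the cuts and the Laplacian form of an undirected graph, and Cohen et al. (2017) extend the latter notion to Eulerian directed graphs. Clearing is a nonlinear problem, however, whose default set changes with the shock.

This paper answers the question up to absolute constants. All results assume the contraction condition in Assumption 1(a) below. Our contributions are as follows.

1. **Sparse twins.** Every network can be replaced by one with the same balance sheets and $O(\epsilon^{-2})$ links per bank on average (Theorem 1). For all shocks below a given ceiling, the clearing vector changes by at most $\epsilon$ times the uncapped shortfall at the ceiling. The number of links does not depend on bank sizes, leverage, or how close the contraction factor is to one. The proof rests on a stability inequality for clearing (Lemma 1) and on a directed sparsification theorem of linear size (Proposition 1).
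2. **Collection by tracing.** Under a further balance-sheet condition, a regulator can learn a bank's loss under all shocks up to a natural ceiling from $O(n/\epsilon^2)$ randomly traced chains of debts (Theorem 2).
3. **Limits.** Neither count can be improved in order (Theorem 3). Moreover, for some networks the worst-case approach remains inaccurate until a constant fraction of all exposures is disclosed.

Section 2 states the model and the problem, and Section 3 introduces loss flows. Section 4 presents the main result and its consequences for risk capital. Sections 5 and 6 treat data collection and lower bounds, and Section 7 concludes. The proofs are in the online supplement that follows the references.

## 2. Problem Formulation

Vectors and matrices are bold, and inequalities between them hold entrywise. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $v^+=\max\{v,0\}$. The letter $C$ denotes a positive absolute constant whose value may change from line to line.

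### 2.1. The Model and Basic Assumptions

We use the framework of Glasserman and Young (2015), in the notation of Ahn et al. (2024):

- bank $i$ owes $\bar p_{ij}\ge0$ to bank $j$, with $\bar p_{ii}=0$, and $(i,j)$ is a *link* if $\bar p_{ij}>0$;
- $c_i$ and $b_i$ are its external assets and external liabilities;
- $\bar p_i=b_i+\sum_j\bar p_{ij}>0$ is its total liability, $\bar q_i=\sum_j\bar p_{ji}$ its interbank assets, and $w_i=c_i+\bar q_i-\bar p_i$ its net worth;
- $a_{ij}=\bar p_{ij}/\bar p_i$, $\mathbf A=(a_{ij})$, and $\beta_i=\sum_ja_{ij}$;
- $x_i$ is the shock to its external assets, and $\eta\ge0$ is the bankruptcy cost multiplier.

Put $\mathbf B=(1+\eta)\mathbf A$ and $\mathbf y(\mathbf x)=(1+\eta)(\mathbf x-\mathbf w)$. The *shortfall* $s_i(\mathbf x)$ is $\bar p_i$ minus the clearing payment of bank $i$. The clearing equation reads

$$s_i=\varphi_i\big(y_i(\mathbf x)+(\mathbf B^\top\mathbf s)_i\big),\qquad i=1,\dots,n,\tag{1}$$

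with $\varphi_i(v)=\min\{\bar p_i,v^+\}$. Bank $t$ loses $L_t(\mathbf x)=\sum_ia_{it}s_i(\mathbf x)$ on its interbank assets, and it defaults if $x_t+L_t(\mathbf x)>w_t$.

Lemma 1 and Theorem 1 allow any *transmission rule*, meaning any nondecreasing 1-Lipschitz functions $\varphi_i$ that vanish on $(-\infty,0]$. This covers partial public guarantees, for example. Elsewhere we use the standard rule above.

**ASSUMPTION 1.** *(a) $(1+\eta)\beta_i<1$ for every $i$. (b) $(1+\eta)\bar q_i\le\bar p_i$ for every $i$.*

Part (a) is in force throughout. It makes the right-hand side of (1) a monotone $\ell_1$-contraction, so $\mathbf s(\mathbf x)$ is unique and nondecreasing in $\mathbf x$. Part (b) is used only where stated. For $\eta=0$ it is the condition $w_i\le c_i$ of Ahn et al. (2024).

A *ceiling* is a vector $\bar{\mathbf x}\ge\mathbf w$, and we consider shocks $\mathbf x\le\bar{\mathbf x}$. With $\bar{\mathbf y}=\mathbf y(\bar{\mathbf x})\ge\mathbf 0$, define the *uncapped shortfall at the ceiling* by

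$$\mathbf h=(\mathbf I-\mathbf B^\top)^{-1}\bar{\mathbf y}.\tag{2}$$

Ahn et al. (2024) bound shocks by $x_i^*=c_i-\eta\bar p_i/(1+\eta)$. Since $y_i(\mathbf x^*)=\bar p_i-(1+\eta)\bar q_i$, the vector $\mathbf x^*$ is a ceiling exactly when (b) holds, and then $\mathbf h=\bar{\mathbf p}$. For any ceiling $\bar{\mathbf x}\le\mathbf x^*$ we have $\mathbf h\le\bar{\mathbf p}$, so $\mathbf h$ is the actual shortfall $\mathbf s(\bar{\mathbf x})$.

### 2.2. The Main Problem

A *twin* of a network is a network on the same banks, with the same $c_i,b_i,\bar p_i,\bar q_i$ for all $i$, whose links are among the original links. We mark its quantities with a tilde. We ask how few links a twin needs in order that $\tilde{\mathbf s}(\mathbf x)$ be close to $\mathbf s(\mathbf x)$ for all $\mathbf x\le\bar{\mathbf x}$. Matching the balance sheets is not enough, as the following example shows.

**EXAMPLE 1.** Let $\eta=0$ and $n=2m+1$ with $m$ even. There are $m$ upstream banks with external assets 3, $m$ middle banks with external assets 2, and a target $t$. Each upstream and middle bank has external liabilities 1. Upstream bank $i$ owes $\Pi_{ij}$ to middle bank $j$, where $\boldsymbol\Pi$ is doubly stochastic, and each middle bank owes 1 to $t$. These $2m$ banks have net worth 1. The target has no interbank liabilities, $c_t=\bar q_t=m$, and $w_t=9m/64$. Both parts of Assumption 1 hold, and the balance sheets do not depend on $\boldsymbol\Pi$.

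For a set $S$ of upstream banks and a set $R$ of middle banks, let $\mathbf x^{S,R}$ equal 3 on $S$, 1 on $R$, and 0 elsewhere. A middle bank $j$ then has shortfall $\sum_{i\in S}\Pi_{ij}$ if $j\in R$, and none otherwise. Hence

$$L_t(\mathbf x^{S,R})=\tfrac12\sum_{i\in S,\,j\in R}\Pi_{ij}.\tag{3}$$

If $|S|=|R|=m/2$, the uniform matrix $\Pi_{ij}=1/m$ gives the loss $m/8$. Its sparsest twins, the permutation matrices, give losses ranging from $0$ to $m/4$.

## 3. Loss Flows

We first identify the sense in which two networks should be close. In this section, let $\bar{\mathbf x}>\mathbf w$ and fix weights $\boldsymbol\omega>\mathbf 0$. Define

$$\boldsymbol\zeta=(\mathbf I-\mathbf B)^{-1}\boldsymbol\omega,\qquad F_{ij}=h_iB_{ij}\zeta_j.\tag{4}$$

As in Ahn et al. (2024), $\zeta_j$ measures the impact of a shortfall at bank $j$, here when every bank is in default. Thus $F_{ij}$ is the weighted loss that travels along the link $(i,j)$ at the ceiling. We call $\mathbf F$ the *loss flow*. The same scaling is used for linear systems by Ahmadinejad et al. (2019).

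For any matrix $\mathbf F\ge\mathbf 0$ with zero diagonal, define the energy $\mathcal E(\mathbf u)=\sum_{i,j}F_{ij}(u_i-u_j)^2$. Call a matrix, or a vector indexed by arcs, *balanced* if all its row sums and column sums vanish. Following Cohen et al. (2017), we say that $\tilde{\mathbf F}\ge\mathbf 0$ is *$\delta$-close* to $\mathbf F$ if $\tilde{\mathbf F}-\mathbf F$ is balanced and

$$|\mathbf u^\top(\tilde{\mathbf F}-\mathbf F)\mathbf v|\le\delta\sqrt{\mathcal E(\mathbf u)\,\mathcal E(\mathbf v)}\qquad\text{for all }\mathbf u,\mathbf v\in\mathbb R^n.\tag{5}$$

**LEMMA 1.** *Consider a twin for which the matrix $\tilde F_{ij}=h_i\tilde B_{ij}\zeta_j$ is $\delta$-close to the loss flow, with $\delta\le1/4$. Then, for every transmission rule, every $\mathbf x\le\bar{\mathbf x}$, and every $\mathbf 0\le\boldsymbol\omega'\le\boldsymbol\omega$,*

$$\sum_i\omega_i'\,|\tilde s_i(\mathbf x)-s_i(\mathbf x)|\le4\delta\sqrt{(\boldsymbol\omega^\top\mathbf h)(\boldsymbol\omega'^\top\mathbf h)}.$$

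A direct contraction argument would lose the factor $1/(1-(1+\eta)\max_i\beta_i)$. The lemma avoids it because shortfalls and impacts, once divided by $\mathbf h$ and $\boldsymbol\zeta$, have bounded energy however long the cascade is.

## 4. Sparse Twins

### 4.1. Main Result

**THEOREM 1.** *Suppose that Assumption 1(a) holds. Fix a ceiling $\bar{\mathbf x}\ge\mathbf w$, weight vectors $\boldsymbol\omega^1,\dots,\boldsymbol\omega^k\ge\mathbf 0$, a possibly empty set $\mathcal K$ of links, and $\epsilon\in(0,1)$. There is a twin that has the true exposures on $\mathcal K$, has at most $Ckn/\epsilon^2$ other links, and satisfies*

$$\sum_i\omega_i^r\,|\tilde s_i(\mathbf x)-s_i(\mathbf x)|\le\epsilon\sum_i\omega_i^rh_i,\qquad r=1,\dots,k,\tag{6}$$

*simultaneously for all shocks $\mathbf x\le\bar{\mathbf x}$ and all transmission rules.*

The weights $\omega_i=1$ control the whole clearing vector in $\ell_1$. The weights $\omega_i=b_i/\bar p_i$ control the losses of outside creditors. A cash injection acts as a negative shock, so the same twin remains valid under every recapitalization plan.

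Theorem 1 follows from Lemma 1 and the next result. Its subspace constraint is what lets us preserve the balance sheets.

**PROPOSITION 1.** *Let $\mathbf F$ assign positive weights to the arc set $E$ of a loopless directed graph on $n$ vertices. Let $W\subset\mathbb R^E$ be a subspace of codimension at most $4n$ that consists of balanced vectors. For every $\delta\in(0,1)$, there is an $\tilde{\mathbf F}\in\mathbf F+W$ that is $\delta$-close to $\mathbf F$ and has at most $Cn/\delta^2$ nonzero entries.*

**REMARK 1.** Proposition 1 gives Eulerian directed graphs sparsifiers of the linear size that Batson et al. (2012) obtain for undirected graphs. The earlier bounds known to us carry powers of $\log n$ (Cohen et al. 2017, Sachdeva et al. 2024, Jambulapati et al. 2025, Lau et al. 2025).

Our proof borrows several ideas. It removes arcs by partial coloring, as in Reis and Rothvoss (2020). It uses the barrier of Batson et al. (2012) in the manner of Pesenti and Vladu (2023) and Lau et al. (2025). Recentering within clusters appears in Jambulapati et al. (2025), and cutting at a size-dependent threshold comes from Alev et al. (2018). To avoid logarithms, we search for each improving direction among only $32n$ random arcs, and we treat all weight scales together by integrating along a spanning forest.

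### 4.2. Applications to Default Probabilities and Risk Capital

Let $\mathcal T$ be a nonempty set of target banks and $\mathbf X$ a random shock. For a capital injection $\boldsymbol\nu\ge\mathbf 0$ supported on $\mathcal T$, let $\mathrm{PD}(\boldsymbol\nu)$ be the probability that some bank in $\mathcal T$ defaults under the shock $\mathbf X-\boldsymbol\nu$. The *risk capital* at level $\alpha$ is $\inf\{\mathbf 1^\top\boldsymbol\nu:\mathrm{PD}(\boldsymbol\nu)\le1-\alpha\}$. Put $\ell_t=\sum_ia_{it}h_i$ for $t\in\mathcal T$, and $\ell_t=0$ otherwise. If $\bar{\mathbf x}\le\mathbf x^*$, then $\ell_t=L_t(\bar{\mathbf x})\le\bar q_t$ for each target.

**COROLLARY 1.** *Suppose that Assumption 1(a) holds, and fix a ceiling $\bar{\mathbf x}$ and $\epsilon\in(0,1)$. Some twin with at most $C|\mathcal T|n/\epsilon^2$ links satisfies $|\tilde L_t(\mathbf x)-L_t(\mathbf x)|\le\epsilon\ell_t$ for all $t\in\mathcal T$ and $\mathbf x\le\bar{\mathbf x}$. For every distribution of $\mathbf X\le\bar{\mathbf x}$ and every injection $\boldsymbol\nu$,*

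$$\widetilde{\mathrm{PD}}(\boldsymbol\nu+\epsilon\boldsymbol\ell)\le\mathrm{PD}(\boldsymbol\nu)\qquad\text{and}\qquad\mathrm{PD}(\boldsymbol\nu+\epsilon\boldsymbol\ell)\le\widetilde{\mathrm{PD}}(\boldsymbol\nu).$$

*In particular, at every level $\alpha$ the two risk capitals differ by at most $\epsilon\mathbf 1^\top\boldsymbol\ell$.*

The error appears only in the capital, so the corollary applies to arbitrarily rare defaults and to any dependence between shocks.

**REMARK 2.** Ahn et al. (2024, Remark 2) raise the problem of maximizing the default probability over all networks that fit the data. Suppose that the data are the balance sheets and the exposures on a set $\mathcal K$, that Assumption 1(b) holds, and that $\mathbf X\le\bar{\mathbf x}=\mathbf x^*$. The twin in Corollary 1 can be made to keep the exposures on $\mathcal K$ as well. Up to a capital shift of $\epsilon\bar q_t$ for each target, it therefore suffices to maximize over networks with $O(|\mathcal T|n/\epsilon^2)$ undisclosed links.

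## 5. Collecting Network Information by Tracing

Theorem 1 starts from the true network. We now consider a regulator who knows only the balance sheets and wants the loss function of a bank $t$ with $\bar q_t>0$.

Suppose that Assumption 1(b) holds. A *traced chain* is generated as follows. Bank $t$ picks a uniformly random currency unit of its interbank claims and names the debtor. Whenever the chain reaches a bank $j$, the regulator puts the same request to $j$ with probability $(1+\eta)\bar q_j/\bar p_j$, and otherwise ends the chain. The transition probabilities are $Q_{ji}=(1+\eta)\bar p_{ij}/\bar p_j$. Since $\mathbf Q$ is similar to $\mathbf B^\top$, the chain ends almost surely.

For $\mathbf x\le\mathbf x^*$, put $r_j(\mathbf x)=(1+\eta)(x_j^*-x_j)/\bar p_j\ge0$. In terms of the recovery rates $\rho_j=1-s_j/\bar p_j$, equation (1) becomes

$$\rho_j=\min\{1,\ r_j(\mathbf x)+(\mathbf Q\boldsymbol\rho)_j\}.\tag{7}$$

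Trace $N$ independent chains. Let $N_{0i}$ count those whose first debtor is $i$, let $N_{ji}$ count the later steps from $j$ to $i$, and let $N_i=N_{0i}+\sum_{j\ge1}N_{ji}$. On the banks with $N_j>0$, let $\hat{\boldsymbol\rho}(\mathbf x)$ be any solution of (7) with $\hat Q_{ji}=N_{ji}/N_j$ in place of $Q_{ji}$. Monotone iteration produces one. Our estimator is

$$\hat L_t(\mathbf x)=\bar q_t\Big(1-\frac1N\sum_iN_{0i}\,\hat\rho_i(\mathbf x)\Big).$$

**THEOREM 2.** *Suppose that both parts of Assumption 1 hold, and let $\epsilon,\delta\in(0,1)$. If*

$$N\ge16\,\epsilon^{-2}\big(n\log8+\log(2/\delta)\big),$$

*then with probability at least $1-\delta$ we have $|\hat L_t(\mathbf x)-L_t(\mathbf x)|\le\epsilon\bar q_t$ for all $\mathbf x\le\mathbf x^*$ simultaneously.*

The data are collected once, before any shock model is chosen. The proof uses a total-variance argument familiar from reinforcement learning (Azar et al. 2013). It is uniform in the shock because all recovery vectors lie in a polytope with at most $4^n$ vertices.

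The theorem counts chains rather than individual requests. If $(1+\eta)\bar q_j/\bar p_j\le\gamma<1$ for all $j$, a chain contains at most $1/(1-\gamma)$ requests on average. For the German balance sheets in Ahn et al. (2024) with $\eta=0$, this is below $1.5$.

## 6. Lower Bounds

**THEOREM 3.** *Consider the networks of Example 1 with the ceiling $\bar{\mathbf x}=\mathbf c$, and let $0<\epsilon\le1/200$.*

*(a) Let $\boldsymbol\Pi$ be uniform. A twin needs at least $\min\{n/\epsilon^2,n^2\}/C$ links to satisfy (6) with $\boldsymbol\omega=\mathbf 1$, or to approximate $L_t$ uniformly within $\epsilon\bar q_t$. For every $k$, there are $k$ weight vectors for which (6) requires at least $\min\{kn/\epsilon^2,n^2\}/C$ links.*

*(b) Suppose that, for every $\boldsymbol\Pi$, a randomized procedure approximates $L_t$ uniformly within $\epsilon\bar q_t$ with probability at least $2/3$. Suppose that it sees $\boldsymbol\Pi$ only through an arbitrary summary of $N$ bits, or through $N$ adaptive queries, each returning one exposure or one traced chain. Then $N\ge\min\{n/\epsilon^2,n^2\}/C$.*

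*(c) Let $\boldsymbol\Pi$ be uniform. There is a shock under which $t$ is solvent and the following holds. Whichever $(n-1)^2/32$ or fewer exposures are disclosed, some network with the same balance sheets, the same links, the same claims of $t$, and the same disclosed exposures raises $L_t$ by at least $\bar q_t/32$ and makes $t$ default.*

In part (c), the true default probability under that shock is zero and the worst-case probability is one. Yet Theorem 2 determines the solvency of $t$, with high probability, from $O(n)$ requests.

## 7. Conclusion

Under the contraction condition, $O(n/\epsilon^2)$ exposures reproduce the response of an Eisenberg–Noe network to all shocks below a ceiling, and this order is optimal until it reaches $n^2$. Under Assumption 1(b), the same order of traced chains reveals a target's loss function, whereas worst-case certification by disclosure can require quadratically many reports.

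These results have limitations. Errors are measured against the loss at the ceiling, not the loss under the realized shock. Theorem 1 is an existence result with a large constant, and the bounds are informative only when $n$ is large relative to $\epsilon^{-2}$. Fire sales and discontinuous default costs are not covered. It would be interesting to know whether those models admit sparse twins, and whether banks can compute a twin jointly without pooling their books.

## References

Ahmadinejad A, Jambulapati A, Saberi A, Sidford A (2019) Perron–Frobenius theory in nearly linear time: Positive eigenvectors, M-matrices, graph kernels, and other applications. *Proc. SODA*.

Ahn D, Chen N, Kim KK (2024) Robust risk quantification via shock propagation in financial networks. *Operations Research* 72(1).

Alev VL, Anari N, Lau LC, Oveis Gharan S (2018) Graph clustering using effective resistance. *Proc. ITCS*.

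Amini H, Feinstein Z (2023) Optimal network compression. *European Journal of Operational Research* 306(3):1439–1455.

Amini H, Wu Z (2026) Local weak limits for equilibrium and risk in economic networks. arXiv:2609.27107.

Anand K, Craig B, von Peter G (2015) Filling in the blanks: Network structure and interbank contagion. *Quantitative Finance* 15(4):625–636.

Andoni A, Chen J, Krauthgamer R, Qin B, Woodruff DP, Zhang Q (2016) On sketching quadratic forms. *Proc. ITCS*.

Azar MG, Munos R, Kappen HJ (2013) Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91(3):325–349.

Batson J, Spielman DA, Srivastava N (2012) Twice-Ramanujan sparsifiers. *SIAM Journal on Computing* 41(6):1704–1721.

Benczúr AA, Karger DR (1996) Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time. *Proc. STOC*.

Cohen MB, Kelner J, Peebles J, Peng R, Rao AB, Sidford A, Vladu A (2017) Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. *Proc. STOC*.

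Eisenberg L, Noe TH (2001) Systemic risk in financial systems. *Management Science* 47(2):236–249.

Feinstein Z, Pang W, Rudloff B, Schaanning E, Sturm S, Wildman M (2018) Sensitivity of the Eisenberg–Noe clearing vector to individual interbank liabilities. *SIAM Journal on Financial Mathematics* 9(4):1286–1325.

Gandy A, Veraart LAM (2017) A Bayesian methodology for systemic risk assessment in financial networks. *Management Science* 63(12):4428–4446.

Glasserman P, Young HP (2015) How likely is contagion in financial networks? *Journal of Banking & Finance* 50:383–399.

Identifying maximally informative sets of reporting nodes for the reconstruction of complex financial networks (2026). arXiv:2612.31597.

Jambulapati A, Sachdeva S, Sidford A, Tian K, Zhao Y (2025) Eulerian graph sparsification by effective resistance decomposition. *Proc. SODA*.

Lau LC, Wang R, Zhou H (2025) Spectral sparsification by deterministic discrepancy walk. *Proc. SOSA*.

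Nash J (1958) Continuity of solutions of parabolic and elliptic equations. *American Journal of Mathematics* 80(4):931–954.

Pesenti L, Vladu A (2023) Discrepancy minimization via regularization. *Proc. SODA*.

Reis V, Rothvoss T (2020) Linear size sparsifier and the geometry of the operator norm ball. *Proc. SODA*.

Sachdeva S, Thudi A, Zhao Y (2024) Better sparsifiers for directed Eulerian graphs. *Proc. ICALP*.

# Online Supplement

## Appendix EC.1: Proofs of Theoretical Results

Symbols introduced in a subsection are local to it. A dagger denotes the pseudoinverse.

### EC.1.1. Proof of Lemma 1

**Step 1: the twin has the same $\mathbf h$ and $\boldsymbol\zeta$.** Both vectors are strictly positive. The $i$-th row sum of $\mathbf F$ is $h_i(\mathbf B\boldsymbol\zeta)_i=h_i(\zeta_i-\omega_i)$, and its $i$-th column sum is $(\mathbf B^\top\mathbf h)_i\zeta_i=(h_i-\bar y_i)\zeta_i$. Since $\tilde{\mathbf F}$ has the same sums, $\tilde{\mathbf B}\boldsymbol\zeta=\mathbf B\boldsymbol\zeta$ and $\tilde{\mathbf B}^\top\mathbf h=\mathbf B^\top\mathbf h$. Thus (2) and (4) also hold for the twin.

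Both sums are at most $h_i\zeta_i$. Expanding the square therefore gives

$$\tfrac12\mathcal E(\mathbf u)\le\sum_ih_i\zeta_iu_i^2-\mathbf u^\top\mathbf F\mathbf u,\tag{EC.1}$$

and likewise for $\tilde{\mathbf F}$ and its energy $\tilde{\mathcal E}$. Because $\tilde{\mathbf F}-\mathbf F$ is balanced,

$$\tilde{\mathcal E}(\mathbf u)-\mathcal E(\mathbf u)=-2\,\mathbf u^\top(\tilde{\mathbf F}-\mathbf F)\mathbf u.\tag{EC.2}$$

By (5) and $\delta\le1/4$, we obtain $\mathcal E\le2\tilde{\mathcal E}$.

**Step 2: shortfalls have small energy.** Since $0\le\varphi_i(v)\le v^+$, $\mathbf y(\mathbf x)\le\bar{\mathbf y}$ and $\bar{\mathbf y}\ge\mathbf 0$, we have $\mathbf 0\le\tilde{\mathbf s}\le\bar{\mathbf y}+\tilde{\mathbf B}^\top\tilde{\mathbf s}$. Hence $\tilde{\mathbf s}\le\mathbf h$, and $u_i=\tilde s_i/h_i$ lies in $[0,1]$. By (EC.1) for the twin,

$$\tfrac12\tilde{\mathcal E}(\mathbf u)\le\sum_j\zeta_ju_j\big(\tilde s_j-(\tilde{\mathbf B}^\top\tilde{\mathbf s})_j\big)\le\boldsymbol\zeta^\top\bar{\mathbf y}=\boldsymbol\omega^\top\mathbf h.$$

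So $\mathcal E(\mathbf u)\le4\boldsymbol\omega^\top\mathbf h$.

**Step 3: an exact formula for the error.** Put $\mathbf z=\mathbf B^\top\mathbf s-\tilde{\mathbf B}^\top\tilde{\mathbf s}$. The $\varphi_i$ are nondecreasing and 1-Lipschitz, so $\mathbf s-\tilde{\mathbf s}=\boldsymbol\Lambda\mathbf z$ for a diagonal matrix $\boldsymbol\Lambda$ with entries in $[0,1]$. Consequently,

$$\mathbf z-\mathbf B^\top\boldsymbol\Lambda\mathbf z=(\mathbf B-\tilde{\mathbf B})^\top\tilde{\mathbf s}.$$

Given $\mathbf 0\le\boldsymbol\mu\le\boldsymbol\omega$, let $\boldsymbol\xi\ge\mathbf 0$ solve $\boldsymbol\xi=\boldsymbol\Lambda(\boldsymbol\mu+\mathbf B\boldsymbol\xi)$, and put $v_i=\xi_i/\zeta_i$. Then

$$\boldsymbol\mu^\top(\mathbf s-\tilde{\mathbf s})=\boldsymbol\xi^\top(\mathbf z-\mathbf B^\top\boldsymbol\Lambda\mathbf z)=\tilde{\mathbf s}^\top(\mathbf B-\tilde{\mathbf B})\boldsymbol\xi=\mathbf u^\top(\mathbf F-\tilde{\mathbf F})\mathbf v.$$

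**Step 4: impacts have small energy.** We have $\boldsymbol\xi\le\boldsymbol\mu+\mathbf B\boldsymbol\xi$, so $\boldsymbol\xi\le\boldsymbol\zeta$ and $v_i\in[0,1]$. By (EC.1),

$$\tfrac12\mathcal E(\mathbf v)\le\sum_ih_iv_i\big(\xi_i-(\mathbf B\boldsymbol\xi)_i\big)\le\boldsymbol\mu^\top\mathbf h.$$

Now (5) gives $|\boldsymbol\mu^\top(\mathbf s-\tilde{\mathbf s})|\le\delta\sqrt{8(\boldsymbol\omega^\top\mathbf h)(\boldsymbol\mu^\top\mathbf h)}$. Apply this to the restrictions of $\boldsymbol\omega'$ to $\{i:s_i\ge\tilde s_i\}$ and to its complement. Adding the two bounds and using $\sqrt a+\sqrt b\le\sqrt{2(a+b)}$ proves the lemma. □

### EC.1.2. Two Lemmas on Sparse Graphs

The first lemma is a standard application of the method of Nash (1958).

**LEMMA EC.1.** *Consider an undirected multigraph on $M$ vertices with degrees at most 16. Suppose that at least $|S|^{5/6}/160$ edges leave every vertex set $S$ with $|S|\le M/2$. Then its Laplacian $\mathbf L$ satisfies $\|\mathbf L^\dagger\|_F^2\le CM$.*

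*Proof.* The hypothesis makes the graph connected. Write $\mathcal D(\mathbf g)=\mathbf g^\top\mathbf L\mathbf g$. Let $\mathbf g\ge\mathbf 0$ have a support of size $\sigma$, where $1\le\sigma\le M/2$. Integrating the hypothesis over the level sets of $\mathbf g^2$, and then using the Cauchy–Schwarz inequality, gives

$$\frac{\sigma^{-1/6}}{160}\|\mathbf g\|^2\le\sum_{\text{edges }ij}|g_i^2-g_j^2|\le\sqrt{32\,\mathcal D(\mathbf g)}\,\|\mathbf g\|.$$

Thus $\mathcal D(\mathbf g)\ge\sigma^{-1/3}\|\mathbf g\|^2/C$.

Next, let $\mathbf f\ne\mathbf 0$ have mean zero and $\|\mathbf f\|_1\le2$. Subtract a median from $\mathbf f$, and let $\mathbf g$ be the positive or the negative part of the result, whichever has the larger norm. Then $\mathbf g$ is supported on at most $M/2$ vertices, $\|\mathbf g\|_1\le2$, and $\|\mathbf g\|^2\ge\|\mathbf f\|^2/2$. With $a=\|\mathbf g\|^2/8$, the vector $(\mathbf g-a\mathbf 1)^+$ has a support of size at most $16/\|\mathbf g\|^2$. Its squared norm is at least $\|\mathbf g\|^2-2a\|\mathbf g\|_1\ge\|\mathbf g\|^2/2$. Truncation does not increase $\mathcal D$, so $\mathcal D(\mathbf f)\ge\|\mathbf f\|^{8/3}/C$.

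Apply this to $\mathbf f=e^{-\tau\mathbf L}(\mathbf e^i-\mathbf 1/M)$, where $\mathbf e^i$ is a coordinate vector. Its squared norm $\psi_i(\tau)$ satisfies $\psi_i(0)\le1$ and $\psi_i'\le-\psi_i^{4/3}/C$. Hence $\psi_i(\tau)\le C(1+\tau)^{-3}$. Finally, $\sum_i\psi_i(\tau)=\sum_\lambda e^{-2\tau\lambda}$, where $\lambda$ runs over the nonzero eigenvalues of $\mathbf L$. Therefore

$$\sum_\lambda\lambda^{-2}=4\int_0^\infty\tau\sum_i\psi_i(\tau)\,d\tau\le CM.\qquad\square$$

For an arc $e=(i,j)$ and vectors $\mathbf f_1,\dots,\mathbf f_n$, write $\Delta_e\mathbf f=\mathbf f_j-\mathbf f_i$.

**LEMMA EC.2.** *Consider a loopless directed graph with $n$ vertices and $32n$ arcs of lengths $l_e>0$. Let vectors $\mathbf f_i,\mathbf g_i$ satisfy $\|\Delta_e\mathbf f\|\le l_e$ and $\|\Delta_e\mathbf g\|\le l_e$ for all $e$. Suppose that the Gram matrix $\mathbf G$ of the vectors $\Delta_e\mathbf f/l_e$ satisfies $\|\mathbf G\|_F^2\le32n$. Then every subspace $W\subset\mathbb R^{32n}$ of codimension at most $4n$ that consists of balanced vectors contains a vector $\mathbf d\ne\mathbf 0$ with*

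$$\Big\|\sum_{e=(i,j)}d_e\,\mathbf f_i\mathbf g_j^\top\Big\|_F^2+\Big\|\sum_{e=(i,j)}d_e\,\mathbf f_j\mathbf g_i^\top\Big\|_F^2\le C\sum_el_e^4d_e^2.\tag{EC.3}$$

*Proof.* We proceed in five steps.

**Step 1: blocks.** Say that $e$ has *scale* $\sigma\in\mathbb Z$ if $2^{\sigma-1}<l_e\le2^\sigma$. Ignoring directions, let $\mathcal F$ be a spanning forest of minimum length, and let $\mathcal F_\sigma$ consist of its edges of length at most $2^\sigma$. By minimality, both endpoints of an arc of scale $\sigma$ lie in the same tree of $\mathcal F_\sigma$.

For each $\sigma$ and each tree of $\mathcal F_\sigma$, fix a closed walk that traverses every edge of the tree twice. Each arc has two *ends*, a tail and a head. Place each end of a scale-$\sigma$ arc in this tree at the first visit of the walk to its vertex, and list the ends in that order. Split the list greedily into maximal consecutive *blocks* that have at most 16 ends and span a stretch of the walk of length at most $2^\sigma$. The *anchor* $o(v)$ of a block $v$ is the vertex of its first end.

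Consider a block that is not the last in its list. Either it has 16 ends, or the walk has length more than $2^\sigma$ between its first end and the first end of the next block. Each forest edge $e'$ satisfies

$$\sum_{\sigma:\,2^\sigma\ge l_{e'}}l_{e'}2^{-\sigma}\le2.\tag{EC.4}$$

There are $64n$ ends and fewer than $n$ forest edges, each traversed twice per scale. So, over all scales and trees, at most $64n/16+4n=8n$ blocks are not last.

**Step 2: the block graph.** Let $\mathcal G$ be the multigraph whose vertices are the blocks, in which each arc joins the block of its tail to the block of its head. It has at most $64n$ vertices and degrees at most 16, and it may have loops. For an arc $e$ of scale $\sigma$ from block $v$ to block $v'$, put

$$\boldsymbol\theta_e=2^{-\sigma}(\mathbf f_{o(v')}-\mathbf f_{o(v)}).$$

Follow the walk from $o(v)$ to the tail of $e$, cross $e$, and follow the walk back to $o(v')$. This expresses $\boldsymbol\theta_e$ as $\sum_{e'}\Gamma_{ee'}\Delta_{e'}\mathbf f/l_{e'}$, where each traversal of $e'$ contributes $\pm l_{e'}2^{-\sigma}$ to $\Gamma_{ee'}$.

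The absolute row sums of $\boldsymbol\Gamma$ are at most 3. At a given scale, each of the two traversals of a forest edge is used by at most 16 ends. By (EC.4), the absolute column sums are thus at most $1+64$. Hence $\|\boldsymbol\Gamma\|^2\le195$, and the Gram matrix $\mathbf G'=\boldsymbol\Gamma\mathbf G\boldsymbol\Gamma^\top$ of the $\boldsymbol\theta_e$ satisfies $\|\mathbf G'\|_F\le C\sqrt n$.

**Step 3: clusters.** Start with all of $\mathcal G$ as one cluster. Whenever a cluster has a nonempty subset $S$, of at most half its size, that is joined to the rest of the cluster by fewer than $|S|^{5/6}/160$ arcs, delete these arcs and split off $S$. Charge $|S|^{-1/6}/160$ to each block in $S$. The sets in which a given block is charged at least halve each time. Its total charge is therefore at most $\frac1{160}\sum_{r\ge0}2^{-r/6}<\frac1{16}$. So at most $4n$ arcs are deleted.

Every final cluster satisfies the hypothesis of Lemma EC.1. In particular it is connected, so its blocks have a common scale $\sigma$. Let $\bar{\mathbf f}_v$ be the mean of $\mathbf f_{o(v')}$ over the blocks $v'$ in the cluster of $v$. Let $\mathbf Z$ be the matrix with rows $2^{-\sigma}(\mathbf f_{o(v)}-\bar{\mathbf f}_v)^\top$, and let $r_v$ be the norm of row $v$.

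Let $\mathbf D$ be the signed arc–block incidence matrix of the remaining arcs. The rows of $\mathbf D\mathbf Z$ are their vectors $\boldsymbol\theta_e^\top$. Also $\mathbf Z=\mathbf D^\dagger\mathbf D\mathbf Z$, because $\mathbf Z$ has mean zero on each cluster. By the Cauchy–Schwarz inequality and Lemma EC.1,

$$\sum_vr_v^2=\operatorname{tr}\big((\mathbf D^\dagger)^\top\mathbf D^\dagger(\mathbf D\mathbf Z)(\mathbf D\mathbf Z)^\top\big)\le\|(\mathbf D^\top\mathbf D)^\dagger\|_F\,\|\mathbf G'\|_F\le Cn.\tag{EC.5}$$

**Step 4: cancellation.** Let $V$ consist of the vectors $\mathbf d\in W$ that vanish on the deleted arcs and have equal inflow and outflow at every block. The condition at the last block of a list follows from the others, since both ends of an arc lie in the same list. Hence $\dim V\ge32n-4n-4n-8n=16n$.

Choose matrices $\mathbf J_1,\dots,\mathbf J_n$ such that

$$\mathbf J_j-\mathbf J_i=\tfrac12(\mathbf f_i+\mathbf f_j)(\mathbf g_j-\mathbf g_i)^\top\qquad\text{for every edge }ij\text{ of }\mathcal F.$$

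This is possible because $\mathcal F$ has no cycles and the right-hand side changes sign when $i$ and $j$ are exchanged. For an end at vertex $i$ in a block $v$ of scale $\sigma$, put

$$\mathbf R_{v,i}=\mathbf J_i-\mathbf J_{o(v)}-\bar{\mathbf f}_v(\mathbf g_i-\mathbf g_{o(v)})^\top.$$

Along the walk from $o(v)$ to $i$, the vectors $\mathbf f$ stay within $(1+r_v)2^\sigma$ of $\bar{\mathbf f}_v$, and the increments of $\mathbf g$ have total norm at most $2^\sigma$. So $\|\mathbf R_{v,i}\|_F\le(1+r_v)4^\sigma$.

Put $\mathbf K_v=\mathbf J_{o(v)}-\bar{\mathbf f}_v\mathbf g_{o(v)}^\top$. For a remaining arc $e=(i,j)$ from $v$ to $v'$, define

$$\mathbf T_e=\mathbf f_i(\mathbf g_j-\mathbf g_i)^\top-(\mathbf J_j-\mathbf J_i)+(\mathbf K_{v'}-\mathbf K_v),\qquad\mathbf T_e'=-\mathbf T_e-\Delta_e\mathbf f\,(\Delta_e\mathbf g)^\top.$$

When summed against $\mathbf d\in V$, a term that depends only on $i$ or only on $j$ vanishes because $\mathbf d$ is balanced. The terms $\mathbf K_{v'}-\mathbf K_v$ vanish by the block conditions. Thus

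$$\sum_ed_e\mathbf T_e=\sum_ed_e\mathbf f_i\mathbf g_j^\top,\qquad\sum_ed_e\mathbf T_e'=\sum_ed_e\mathbf f_j\mathbf g_i^\top.\tag{EC.6}$$

On the other hand, $\bar{\mathbf f}_v=\bar{\mathbf f}_{v'}$ gives

$$\mathbf T_e=(\mathbf f_i-\bar{\mathbf f}_v)(\Delta_e\mathbf g)^\top-\mathbf R_{v',j}+\mathbf R_{v,i}.$$

Since $4^\sigma<4l_e^2$, both $\|\mathbf T_e\|_F$ and $\|\mathbf T_e'\|_F$ are at most $C(1+r_v+r_{v'})l_e^2$.

**Step 5: averaging.** Use the coordinates $z_e=l_e^2d_e$ on the remaining arcs. The positive semidefinite form $\|\sum_ed_e\mathbf T_e\|_F^2+\|\sum_ed_e\mathbf T_e'\|_F^2$ then has trace at most $C\sum_e(1+r_v^2+r_{v'}^2)$. This is at most $Cn$, by (EC.5) and the degree bound. Its restriction to a subspace of dimension at least $16n$ therefore has an eigenvalue at most $C$. By (EC.6), a corresponding eigenvector in $V$ satisfies (EC.3). □

### EC.1.3. Proof of Proposition 1

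Suppose that $m=|E|\ge128n$. Steps 1–3 find a vector $\mathbf z\in[-1,1]^E$ with the following properties: $(F_ez_e)_e\in W$; at least $m/2$ coordinates equal $\pm1$; and the weights $F_e(1+z_e)$ are $C\sqrt{n/m}$-close to $\mathbf F$. Step 4 iterates this.

**Step 1: a potential.** Let $\mathbf U$ be the symmetric matrix with $\mathbf u^\top\mathbf U\mathbf u=\mathcal E(\mathbf u)$, and let $\boldsymbol\chi_i$ be the $i$-th column of $(\mathbf U^\dagger)^{1/2}$. For $\mathbf z$ such that the vector $d_e=F_ez_e$ lies in $W$, put

$$\mathbf Y(\mathbf z)=\sum_{e=(i,j)}d_e\boldsymbol\chi_i\boldsymbol\chi_j^\top,\qquad\mathbf H(\mathbf z)=\begin{bmatrix}\mathbf 0&\mathbf Y(\mathbf z)\\\mathbf Y(\mathbf z)^\top&\mathbf 0\end{bmatrix}.$$

The kernel of $\mathbf U$ is spanned by the indicators of the connected components. The balanced matrix $(d_{ij})$ annihilates these on both sides, so it equals $\mathbf U^{1/2}\mathbf Y(\mathbf z)\mathbf U^{1/2}$. Thus the new weights are $\|\mathbf Y(\mathbf z)\|$-close to $\mathbf F$. Note that $\|\mathbf Y(\mathbf z)\|$ is the largest eigenvalue of $\mathbf H(\mathbf z)$.

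Let $\theta=m^{-1/2}$, and let $\tau>0$ be a number fixed in Step 3. Minimize

$$\Psi(\mathbf z,\lambda)=\lambda+\theta^2\operatorname{tr}\big(\lambda\mathbf I-\mathbf H(\mathbf z)\big)^{-1}-\tau\|\mathbf z\|^2$$

over $\mathbf z\in[-1,1]^E$ with $(F_ez_e)_e\in W$ and over $\lambda>\|\mathbf Y(\mathbf z)\|$. The sublevel sets are compact, so a minimizer $(\mathbf z,\lambda)$ exists.

Put $\mathbf M=\theta(\lambda\mathbf I-\mathbf H(\mathbf z))^{-1}$, which is positive definite. Stationarity in $\lambda$ gives $\|\mathbf M\|_F=1$. Call $e$ *free* if $|z_e|<1$. Let $\mathbf z'$ be supported on free arcs, with $(F_ez_e')_e\in W$. Small moves in the directions $\pm\mathbf z'$ are feasible, so the second-order term of $\Psi$ in that direction is nonnegative. Expanding the resolvent, this says that

$$\|\mathbf M^{1/2}\mathbf H(\mathbf z')\mathbf M\|_F^2\ge\theta\tau\|\mathbf z'\|^2.\tag{EC.7}$$

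**Step 2: a direction of small curvature.** Suppose that more than $m/2$ arcs are free. Let $\boldsymbol\chi_i^1=(\boldsymbol\chi_i,\mathbf 0)$ and $\boldsymbol\chi_i^2=(\mathbf 0,\boldsymbol\chi_i)$ in $\mathbb R^{2n}$, and define the stacked vectors

$$\mathbf f_i=(\mathbf M^{1/2}\boldsymbol\chi_i^1,\ \mathbf M^{1/2}\boldsymbol\chi_i^2),\qquad\mathbf g_i=(\mathbf M\boldsymbol\chi_i^1,\ \mathbf M\boldsymbol\chi_i^2).$$

With $d_e=F_ez_e'$, the matrix $\mathbf M^{1/2}\mathbf H(\mathbf z')\mathbf M$ is the sum of a block of $\sum d_e\mathbf f_i\mathbf g_j^\top$ and a block of $\sum d_e\mathbf f_j\mathbf g_i^\top$. The left-hand side of (EC.7) is therefore at most twice that of (EC.3).

Put $l_e=F_e^{-1/2}$. The matrix $\mathbf V$ with columns $\Delta_e\boldsymbol\chi/l_e$ satisfies $\mathbf V\mathbf V^\top\preceq\mathbf I$. The Gram matrix of the vectors $\Delta_e\mathbf f/l_e$ is $\mathbf G=\mathbf V^\top(\mathbf M_{11}+\mathbf M_{22})\mathbf V$, where $\mathbf M_{11}$ and $\mathbf M_{22}$ are the diagonal blocks of $\mathbf M$. Hence

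$$\|\mathbf G\|_F^2\le2,\qquad\operatorname{tr}\mathbf G\le\operatorname{tr}\mathbf M\le\sqrt{2n},\qquad\sum_e\|\Delta_e\mathbf g\|^2/l_e^2\le\operatorname{tr}\mathbf M^2=1.$$

By Markov's inequality, at least $m/4$ free arcs satisfy both $G_{ee}\le8\sqrt{2n}/m$ and $\|\Delta_e\mathbf g\|^2/l_e^2\le8/m$.

Choose a uniformly random set $E'$ of $32n$ such arcs. A given pair of them is included with probability at most $(128n/m)^2$. The principal submatrix of $\mathbf G$ on $E'$ therefore has expected squared Frobenius norm at most

$$32n\cdot\frac{128n}{m^2}+2\Big(\frac{128n}m\Big)^2\le32n\,\alpha^2,\qquad\text{where }\alpha=\frac{34\sqrt n}m.$$

Fix a set $E'$ that meets this bound. Apply Lemma EC.2 to $E'$, to the vectors $\mathbf f_i/\sqrt\alpha$ and $\mathbf g_i\sqrt{m/8}$, and to the members of $W$ supported on $E'$. Setting $z_e'=l_e^2d_e$, we obtain an admissible direction $\mathbf z'\ne\mathbf 0$ with

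$$\|\mathbf M^{1/2}\mathbf H(\mathbf z')\mathbf M\|_F^2\le C_0\sqrt n\,m^{-2}\|\mathbf z'\|^2.\tag{EC.8}$$

The constant $C_0$ is absolute and does not depend on $\tau$.

**Step 3: the partial coloring.** Take $\tau=2C_0\sqrt n\,m^{-3/2}$. Then (EC.8) contradicts (EC.7), so at most $m/2$ arcs are free. Moreover,

$$\|\mathbf Y(\mathbf z)\|\le\Psi(\mathbf z,\lambda)+\tau m\le\Psi(\mathbf 0,\theta\sqrt{2n})+\tau m=C_1\sqrt{n/m},$$

where $C_1=2\sqrt2+2C_0$.

**Step 4: iteration.** Replacing $\mathbf z$ by $-\mathbf z$ if necessary, we may assume that at least $m/4$ of the weights $F_e(1+z_e)$ vanish. Repeat the construction on the surviving arcs, using the members of $W$ supported on them. Continue as long as their number $m_r$ exceeds $C_2n/\delta^2$, where $C_2=(32C_1)^2\ge128$.

Since $m_{r+1}\le3m_r/4$, the errors $\delta_r=C_1\sqrt{n/m_r}$ of the rounds performed sum to at most $8C_1\delta/\sqrt{C_2}=\delta/4$. By (EC.2), round $r$ multiplies the energy by at most $1+2\delta_r$, so all intermediate energies are at most $2\mathcal E$. Summing (5) over the rounds shows that the final weights are $\delta$-close to $\mathbf F$. They differ from $\mathbf F$ by a member of $W$. □

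### EC.1.4. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* First suppose that $\bar{\mathbf x}>\mathbf w$ and that every $\boldsymbol\omega^r>\mathbf 0$. Normalize so that $(\boldsymbol\omega^r)^\top\mathbf h=1$, put $\boldsymbol\omega=\sum_r\boldsymbol\omega^r$, and form the loss flow (4).

Let $E$ be the set of links outside $\mathcal K$. Let $W$ consist of the $\mathbf d\in\mathbb R^E$ for which both $(d_{ij})$ and $(d_{ij}\bar p_{ij}/F_{ij})$ are balanced. Its codimension is at most $4n$. Apply Proposition 1 on $E$ with $\delta=\epsilon/(4\sqrt k)$, and leave the flow on $\mathcal K$ unchanged. The energy of the arcs in $E$ is at most the full energy, so the resulting $\tilde{\mathbf F}$ is $\delta$-close to $\mathbf F$.

Give each link the exposure $\bar p_{ij}\tilde F_{ij}/F_{ij}$. By the definition of $W$, this network is a twin. It satisfies $\tilde F_{ij}=h_i\tilde B_{ij}\zeta_j$ and has at most $Ckn/\epsilon^2$ links outside $\mathcal K$. Lemma 1 with $\boldsymbol\omega'=\boldsymbol\omega^r$ bounds the left-hand side of (6) by $4\delta\sqrt k=\epsilon$.

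In general, apply this case to $\bar{\mathbf x}+\kappa\mathbf 1$ and $\boldsymbol\omega^r+\kappa\mathbf 1$, and let $\kappa\downarrow0$. The twins that agree with the network on $\mathcal K$ and obey the link bound form a compact set, so a subsequence converges. For a fixed shock and rule, the solution of (1) depends continuously on the twin, because all twins share one contraction factor. Hence (6) holds in the limit. □

*Proof of Corollary 1.* Apply Theorem 1 with the weights $\omega_i^t=a_{it}$ for $t\in\mathcal T$, and with $\mathcal K$ equal to the set of at most $n|\mathcal T|$ links into the targets. This gives the bound on $|\tilde L_t-L_t|$.

Let $\mathbf x\le\bar{\mathbf x}$ and $\mathbf x'=\mathbf x-\boldsymbol\nu-\epsilon\boldsymbol\ell$. If a target $t$ defaults in the twin under $\mathbf x'$, then by monotonicity

$$w_t<x_t'+\tilde L_t(\mathbf x')\le x_t-\nu_t+L_t(\mathbf x')\le x_t-\nu_t+L_t(\mathbf x-\boldsymbol\nu).$$

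So $t$ defaults in the true network under $\mathbf x-\boldsymbol\nu$. This proves the first inequality between default probabilities, and the second is symmetric. The statement on risk capital follows. □

### EC.1.5. Proof of Theorem 2

**Step 1: a deterministic bound.** Add a starting state $0$ with $Q_{0i}=\bar p_{it}/\bar q_t$ and $N_0=N$. For $j=0,\dots,n$, put

$$M_j(\boldsymbol\rho)=\sum_iN_{ji}\rho_i-N_j\sum_iQ_{ji}\rho_i.$$

Fix a shock $\mathbf x\le\mathbf x^*$, and let $e_j=|\hat\rho_j-\rho_j|$ on the visited banks. By (7), $N_je_j\le\sum_iN_{ji}e_i+|M_j(\boldsymbol\rho)|$. Summing over these banks and using $\sum_{j\ge1}N_{ji}=N_i-N_{0i}$ gives $\sum_iN_{0i}e_i\le\sum_{j\ge1}|M_j(\boldsymbol\rho)|$. Since $L_t=\bar q_t(1-\sum_iQ_{0i}\rho_i)$,

$$|\hat L_t(\mathbf x)-L_t(\mathbf x)|\le\frac{\bar q_t}N\sum_{j=0}^n|M_j(\boldsymbol\rho)|.\tag{EC.9}$$

**Step 2: finitely many cases.** Since $\mathbf r\ge\mathbf 0$ and $\mathbf Q$ is substochastic, every recovery vector satisfies $\mathbf Q\boldsymbol\rho\le\boldsymbol\rho\le\mathbf 1$. These $2n$ inequalities imply $\boldsymbol\rho\ge\mathbf 0$, because $(\mathbf I-\mathbf Q)^{-1}\ge\mathbf 0$. They therefore define a nonrandom polytope with at most $\binom{2n}n\le4^n$ vertices.

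The right-hand side of (EC.9) is convex in $\boldsymbol\rho$. So it suffices to bound $\sum_j\sigma_jM_j(\boldsymbol\rho)$ for at most $2\cdot8^n$ pairs of a vertex $\boldsymbol\rho$ and a sign vector $\boldsymbol\sigma\in\{\pm1\}^{n+1}$.

**Step 3: concentration.** Fix such a pair. Give the starting state the value $\rho_0=\sum_iQ_{0i}\rho_i$, and give the terminal state the value $0$. From state $j$, the next value $\rho'$ has mean $\mu_j=\sum_iQ_{ji}\rho_i\le\rho_j$ and some variance $v_j$. The sum $\sum_j\sigma_jM_j(\boldsymbol\rho)$ is a sum of $N$ independent copies of $Z$, the total of $\sigma_j(\rho'-\mu_j)$ over the steps of one chain.

Let $g(a)=a(2-a)$, which is increasing and 2-Lipschitz on $[0,1]$. Then

$$\mathsf Eg(\rho')=g(\mu_j)-v_j\le g(\rho_j)-v_j.$$

For $0<\lambda\le1/8$, consider the centered variable

$$D=\lambda\sigma_j(\rho'-\mu_j)+4\lambda^2\big(g(\rho')-\mathsf Eg(\rho')\big).$$

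It satisfies $|D|\le1$ and $\mathsf ED^2\le(\lambda+8\lambda^2)^2v_j\le4\lambda^2v_j$. Hence $\mathsf Ee^D\le1+\mathsf ED^2\le e^{4\lambda^2v_j}$, and so

$$\mathsf E\exp\big(\lambda\sigma_j(\rho'-\mu_j)+4\lambda^2g(\rho')\big)\le\exp\big(4\lambda^2g(\rho_j)\big).$$

Iterating along the chain and applying Fatou's lemma gives $\mathsf Ee^{\lambda Z}\le e^{4\lambda^2}$. With $\lambda=\epsilon/8$, Markov's inequality yields

$$\mathsf P\Big(\sum_j\sigma_jM_j(\boldsymbol\rho)>N\epsilon\Big)\le e^{-N\epsilon^2/16}.$$

A union bound over the pairs in Step 2 completes the proof. □

### EC.1.6. Proof of Theorem 3

Let $\boldsymbol\Pi$ and $\boldsymbol\Pi'$ be doubly stochastic, with loss functions $L_t$ and $L_t'$, and put $\mathbf D=\boldsymbol\Pi-\boldsymbol\Pi'$. For a set $R$ of middle banks, let $\mathbf D_{i,R}$ be row $i$ restricted to $R$. By Khintchine's inequality, there are signs $\sigma_j$ with $\sum_i|\sum_{j\in R}\sigma_jD_{ij}|\ge\frac12\sum_i\|\mathbf D_{i,R}\|$. Taking $S$ to be the rows where the inner sum is positive, or those where it is negative, we get

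$$\max_S\sum_{j\in R}\Big|\sum_{i\in S}D_{ij}\Big|\ge\frac14\sum_i\|\mathbf D_{i,R}\|.\tag{EC.10}$$

Apply this to the set of all middle banks, split that set according to the sign of $\sum_{i\in S}D_{ij}$, and use (3). Writing $\mathbf D_i$ for the full row, we obtain

$$\sup_{\mathbf x\le\mathbf c}|L_t(\mathbf x)-L_t'(\mathbf x)|\ge\frac1{16}\sum_i\|\mathbf D_i\|.\tag{EC.11}$$

**Part (a).** A twin is determined by a doubly stochastic $\boldsymbol\Pi'$. Here $\mathbf h=\bar{\mathbf p}$ and $\mathbf 1^\top\mathbf h\le6m$, so either hypothesis implies $\sup|L_t-L_t'|\le3\epsilon m$.

Let $\boldsymbol\Pi'$ have $\kappa m$ nonzero entries, and suppose that $\kappa\le m/4$. At least half of its rows have at most $2\kappa$ nonzero entries. Such a row satisfies $\|\mathbf D_i\|^2\ge1/(2\kappa)-1/m\ge1/(4\kappa)$. By (EC.11), $m/(64\sqrt\kappa)\le3\epsilon m$. In all cases, then, $\kappa\ge\min\{m/4,(192\epsilon)^{-2}\}$.

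For the second claim, we may assume $k\le m$. Let $\kappa=\lfloor\min\{m/k,(24\epsilon)^{-2}\}\rfloor\ge1$. Take as weights the indicators of $k$ disjoint sets $R$, each of $\kappa$ middle banks. Under the shocks $\mathbf x^{S,R}$, condition (6) bounds the left-hand side of (EC.10) by $2\epsilon\kappa\le\sqrt\kappa/12$.

If fewer than $m\kappa/4$ links entered $R$, at least half of the rows of $\boldsymbol\Pi'$ would have at least $\kappa/2$ zeros in $R$. The right-hand side of (EC.10) would then be at least $\sqrt{\kappa/2}/8>\sqrt\kappa/12$, a contradiction. So the twin has at least $km\kappa/4$ links.

**Part (b).** We hide bits in blocks of side about $\epsilon^{-2}$, as Andoni et al. (2016) do for cut sketches. Let $\kappa\ge2$ be the largest even integer not exceeding $\min\{m,(130\epsilon)^{-2}\}$. Let $\boldsymbol\Pi$ be block diagonal, with $\lfloor m/\kappa\rfloor$ blocks of size $\kappa$ and an identity matrix on the rest. Divide each block into $2\times2$ cells, and let each cell be $2/\kappa$ times one of the two permutation matrices. This encodes a string of $b\ge m\kappa/8$ bits.

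By the Gilbert–Varshamov bound, there are at least $\max\{2,e^{b/8}\}$ strings with pairwise Hamming distances at least $b/4$. For two of them, $\mathbf D$ has at least $b$ entries of modulus $2/\kappa$, with at most $\kappa$ in each row. So $\sum_i\|\mathbf D_i\|\ge2b\kappa^{-3/2}\ge m/(4\sqrt\kappa)$. By (EC.11), the two loss functions differ somewhere by at least $m/(64\sqrt\kappa)>2\epsilon m$. No output is therefore accurate for two of these strings.

An exposure is determined by at most one bit. A traced chain can also be generated from at most one bit: if the middle bank is asked for a debtor, choose a uniformly random cell in its column and read that cell's bit. Once all random choices are fixed, the procedure thus has at most $2^N$ possible outputs. The same is true for an $N$-bit summary. Averaging over the strings gives $2^N\ge\frac23\max\{2,e^{b/8}\}$, and hence $N\ge b/16$.

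**Part (c).** Take $|S|=|R|=m/2$ and the shock $\mathbf x^{S,R}$. Then $L_t=m/8<w_t$. Pair each $i\in S$ with a distinct upstream bank $i'\notin S$, and each $j\in R$ with a distinct middle bank $j'\notin R$. The entries of $\boldsymbol\Pi$ split into $m^2/4$ disjoint quadruples $\{i,i'\}\times\{j,j'\}$.

At most $m^2/8$ exposures are disclosed, so at least $m^2/8$ quadruples contain no disclosed entry. In each of these, add $1/(2m)$ at $(i,j)$ and $(i',j')$, and subtract $1/(2m)$ at the other two entries. The balance sheets, the set of links, the claims of $t$, and the disclosed exposures are unchanged. By (3), the loss rises by at least $m/32$, to at least $10m/64>w_t$. □
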